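# COMPLEXITY LOWER BOUNDS FOR A CLASS OF COMPLEMENTARITY PROBLEMS WITH NON-LIPSCHITZIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Caccetta, and Teo gave a globally and superlinearly convergent method for the complementarity problem with $F(x)=Mx+Bx^p+q$, where $M$ is a $P_0$-matrix. We prove lower bounds for all methods for this problem, relative to PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. No polynomial-time algorithm for PosSLP is known. For every fixed $p\in(0,1)$, comparing two components of the solution is PosSLP-hard when $M$ is the seven-point Laplacian on an $N\times N\times3$ grid, $B=I$, and $q$ has entries $0,\pm1$. If the sign of one symmetric pair of entries of $M$ is changed, it is PosSLP-hard to decide whether a given component is positive. For $P_0$-matrices, even constant accuracy in one bounded component is PosSLP-hard. Conversely, let $p$ be a fixed rational number, and let $M$ be positive definite or an $H$-matrix with positive diagonals. Then approximation takes polynomial time, and both exact questions can be answered in polynomial time with an oracle for PosSLP.

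**Key words.** complementarity problems, non-Lipschitzian functions, dead core, $P_0$-matrix, active set identification, PosSLP

**AMS subject classifications.** 90C33, 90C60, 68Q17, 65N06

## 1. Introduction

Fix $p\in(0,1)$. Given an $n\times n$ matrix $M$, a diagonal matrix $B$ with positive diagonals, and $q\in\Re^n$, put
$$F(x)=Mx+Bx^p+q,\qquad x\in\Re^n_+,$$
with the power taken componentwise. The problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1.1}$$
Its main source is diffusion with strong absorption, where the concentration can vanish on a region called the dead core.

*Example 1.* Consider the conditions $u\ge0$, $-\Delta u+\lambda u^p\ge f$, with equality in the second wherever $u>0$, in a thin plate with zero boundary values. Use finite differences of mesh size $h$ with interior nodes $\{1,\dots,N\}^2\times\{0,1,2\}$. The substitution $u=(\lambda h^2)^{1/(1-p)}x$ gives (1.1) with
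$$F(x)=A_Nx+x^p+q.\tag{1.2}$$
Here $q$ is a negative multiple of $f$. The matrix $A_N$ has diagonal entries $6$, entries $-1$ for adjacent nodes, and zeros elsewhere. Its eigenvalues lie in $(2-\sqrt2,12)$, so its condition number is less than $21$.

Chen [5] used a change of variables to obtain a superlinearly convergent method for a related system of equations with $M$ symmetric positive definite. Alefeld and Chen [1] treated (1.1) for $H$-matrices with positive diagonals. Zhou, Caccetta, and Teo [16] weakened both assumptions to the $P_0$ property and gave a globally and superlinearly convergent smoothing Newton method. They also proved that (1.1) has exactly one solution $x^*$ whenever $M$ is a $P_0$-matrix [16, Proposition 2.3]. We use this fact throughout.

We recall these classes. A matrix $M$, not necessarily symmetric, is positive definite if $z^TMz>0$ for $z\ne0$. It is a $P$-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative). It is an $H$-matrix if the matrix $\tilde M$ with diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$ has a nonnegative inverse.

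The results of [16] suggest two questions. Can global convergence for $P_0$-matrices be improved to a polynomial bound on the work? And can fast local convergence be used to answer exact questions, such as which components vanish, in polynomial time, at least for matrices like $A_N$? For $p=1$ the second question has a positive answer, both for $A_N$ [4] and for all symmetric positive definite matrices [10].

We show that a positive answer to either question would put PosSLP in P. A *straight-line program* is a sequence $g_0=1,g_1,\dots,g_m$ in which each $g_t$ is specified as the sum, difference, or product of two earlier terms. PosSLP asks whether $g_m>0$. Allender et al. [2] proved that $\mathrm P^{\mathrm{PosSLP}}$ consists exactly of the problems with binary input that can be decided by polynomially many exact arithmetic operations and comparisons, starting from the constants $0$ and $1$. Known upper bounds for PosSLP lie in the counting hierarchy [2, 12]. Under a conjecture on radicals of polynomials, $\mathrm{PosSLP}\in\mathrm{BPP}$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$ [3]. It has not been proved that $\mathrm{PosSLP}\notin\mathrm P$, and our lower bounds are conditional in this sense.

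The closest results known to us are the PosSLP-hardness of semidefinite feasibility, due to Tarasov and Vyalyi [15], and of problems on monotone polynomial systems and Nash equilibria, due to Etessami and Yannakakis [7, 8]. See [14] for the gap between approximate and exact convex programming. We borrow three ideas:

- storing a number as a difference of two monotone quantities, with multiplication by polarization [15];
- working with doubly exponentially small signals [7, 8];
- extracting products from the curvature of a given function, as in [13].

Those reductions design the equations to suit the program. In (1.2) the operator is prescribed, every node has the same nonlinearity, and every coupling acts in both directions. Our main observation is that the non-Lipschitzian term itself supplies a direction. Away from a source, the discrete solution decays so fast that a node has almost no effect on the nodes that feed it. The tail of the solution therefore evaluates a circuit, and the complementarity conditions insulate the wires.

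In section 2 we convert a straight-line program into a subgraph of the grid. Section 3 contains the lower bounds, and section 4 the matching upper bound. Section 5 lists what remains open.

We write $s=1/p>1$, $z_+=\max(z,0)$, and $\|\cdot\|$ for the Euclidean norm. Running time refers to the Turing model. Hardness is under polynomial-time many-one reductions. The number $p$ is fixed, and constants may depend on it.

## 2. Some representations of a straight-line program

Fix a program $g_0,\dots,g_m$. By appending instructions that replace its output $g$ by $2g-1$, we may assume that $g_m\ne0$. By appending multiplications by $g_0$, we may assume that $m$ exceeds any given constant. "For large $m$" always refers to a threshold depending only on $p$. Note that $|g_t|\le\Gamma:=2^{2^m}$ for all $t$.

A *network* consists of layers $0,\dots,D$ of gates. Layer $0$ has one gate. Every other gate has a list of one or two inputs, possibly equal, from the preceding layer. Given an exponent $\Lambda>1$, the first gate has value $1$, and the value of any other gate is the $\Lambda$th power of the sum of its inputs.

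**PROPOSITION 2.1.** *Let $m\ge5$. One can construct in polynomial time a network with $D\le2m+2$, at most $4(m+1)$ gates in each layer, and two gates in layer $D$, with the following property. For every real $\Lambda\ge4^m$, the values $y_+,y_-$ of the last two gates satisfy*
$$\operatorname{sign}(g_m)\,\log(y_+/y_-)\ge2^{-\Lambda^2}.\tag{2.1}$$

*Proof.* Put $\rho=\Lambda^{2m+2}2^{-\Lambda}$. The assumptions on $m$ and $\Lambda$ give
$$\Lambda^{2m+2}\le2^{\Lambda/2},\qquad4\rho(4\Gamma)^{m+1}\le\tfrac12.\tag{2.2}$$

Layer $1$ has two gates, which read the first gate twice and once, respectively. Their values are $2^\Lambda$ and $1$. In layer $2$, one gate reads both of these and another reads only the former. The ratio of their values is
$$1+\varepsilon:=(1+2^{-\Lambda})^\Lambda,\qquad\text{so that }\varepsilon\ge2^{-\Lambda}.$$
All later gates have two inputs. Divide the values in layer $k\ge2$ by $c_k$, where $c_2=2^{\Lambda^2}$ and $c_{k+1}=(2c_k)^\Lambda$. Layer $2$ then holds $1+\varepsilon$ and $1$, and a later gate with inputs $a,b$ holds
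$$a*b:=\Big(\frac{a+b}2\Big)^\Lambda.$$
By induction, the normalized values in layer $k$ lie in $[1,\exp(\Lambda^{k-1}2^{-\Lambda})]$. For $k\le2m+2$, every $\theta$ in this interval satisfies $1\le\theta^\Lambda\le e^\rho$.

A *register* is an ordered pair $(a,b)$ of gates in one layer, and its *content* is $a-b$. Let $(a,b)$ and $(c,d)$ be registers in the same layer. The mean value theorem gives
$$a*c-b*d=\frac\Lambda2\,\theta_1\,[(a-b)+(c-d)],\qquad1\le\theta_1\le e^\rho.\tag{2.3}$$
Moreover,
$$a*c+b*d-a*d-b*c=\frac{\Lambda(\Lambda-1)}4\int_b^a\!\!\int_d^c\Big(\frac{t+t'}2\Big)^{\Lambda-2}dt'\,dt.$$
Combining this with (2.3) in the next layer, we obtain
$$(a*c)*(b*d)-(a*d)*(b*c)=\frac{\Lambda^2(\Lambda-1)}8\,\theta_2\,(a-b)(c-d),\tag{2.4}$$
where $1\le\theta_2\le e^{2\rho}\le1+4\rho$. Thus one layer adds two contents and two layers multiply them, up to a fixed factor and a relative error of at most $4\rho$. Exchanging the gates of a register changes its sign, and a register $(c,c)$ has content zero.

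We arrange that after instruction $t$ the current layer has registers $0,\dots,t$ with contents $\kappa_t\tilde g_i$, where $|\tilde g_i-g_i|\le e_t$. Layer $2$ provides this for $t=0$, with $\kappa_0=\varepsilon$ and $e_0=0$.

If instruction $t$ is an addition or subtraction, form the new register by (2.3), and carry each old register forward by adding zero. Set $\kappa_t=\Lambda\kappa_{t-1}/2$. If it is a multiplication, form the new register by (2.4), and carry each old register forward by multiplying it by register $0$. Set $\kappa_t=\Lambda^2(\Lambda-1)\kappa_{t-1}^2/8$. Each register needs at most four gates in a layer, and induction gives $\kappa_t\ge2^{-2^t\Lambda}$.

Suppose that $e_{t-1}\le1$. A sum, difference, or product of two of the numbers $\tilde g_i$ has modulus at most $4\Gamma^2$ and is within $3\Gamma e_{t-1}$ of the intended integer. Hence we may take
$$e_t=3\Gamma e_{t-1}+16\rho\Gamma^2.$$
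Induction and (2.2) yield $e_t\le4\rho(4\Gamma)^{t+1}\le1/2$ for $t\le m$.

In the last layer keep only register $m$. Since $|g_m|\ge1$, its content has the sign of $g_m$ and modulus at least $\kappa_m/2$. Its two normalized values lie in $[1,2]$. So the left side of (2.1) is at least $\kappa_m/4\ge2^{-2^m\Lambda-2}\ge2^{-\Lambda^2}$. $\square$

We next draw this network in the grid. Fix an integer $\gamma\ge8$ with $s^{8\gamma}\ge4$, and put
$$w=\gamma m,\qquad L=8w+4,\qquad\Lambda=s^L,\qquad K=4L,\qquad T=K+DL.$$
Then $\Lambda\ge4^m$, and each layer has at most $w$ gates, which we number $1,2,\dots$.

**CONSTRUCTION 2.1.** The directed graph $S$ is the union of the following paths in $\mathbb Z^2\times\{0,1,2\}$. An arrow denotes a straight lattice path. The *port* of gate $i$ in layer $k$ is the point $(4wk+4i,\,4wk-4i,\,0)$.

**Step 1.** Draw $r=(4-K,-4,0)\to o=(4,-4,0)$. Thus $o$ is the port of layer $0$.

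**Step 2.** For $k=1,\dots,D$, do the following in coordinates with origin $(k-1)(4w,4w,0)$.

- For each gate $i$ of layer $k-1$, draw the *row* $(4i,-4i,0)\to(8w,-4i,0)$.
- For each gate $j$ of layer $k$, assign $c=4w+4j$ to its first input and $c=4w+4j-2$ to its second input, if it has one. If the input is gate $i$, draw
$$(c,-4i,0)\to(c,-4i,2)\to(c,4w-4j,2).$$
The part at height $2$ is called a *column*. The column of the first input ends at the *junction* $J_j=(4w+4j,4w-4j,2)$.
- If gate $j$ has a second input, draw $(4w+4j-2,4w-4j,2)\to J_j$.
- Draw $J_j\to(4w+4j,4w-4j,0)$. This path ends at the port of gate $j$.

**Step 3.** In coordinates with origin $D(4w,4w,0)$, the ports of the gates with values $y_+$ and $y_-$ are $v_+=(4,-4,0)$ and $v_-=(8,-8,0)$. Draw two *tails* of length $2T$:
$$v_+\to P=(2T+4,-4,0),\qquad v_-\to(2T+5,-8,0)\to Q=(2T+5,-5,0).$$
Let $Z=(2T+5,-4,0)$. This point is not in $S$.

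The construction takes polynomial time. It uses $p$ only through fixed integers, so $p$ need not be rational. After a translation, $S\cup\{Z\}$ lies in the grid of Example 1 with $N=O(m^2)$.

**LEMMA 2.1.** *The graph $S$ has the following properties.*

(i) *Two nodes of $S$ are adjacent in the grid only if they are joined by an edge of $S$. The only neighbors of $Z$ in $S$ are $P$ and $Q$.*

(ii) *All degrees are at most three, and $r,P,Q$ have degree one. Every node other than $r$ has one or two predecessors.*

(iii) *All directed paths from $r$ to a given node have the same length, called its level. The ports of layer $k$ have level $K+kL$, and $o$ is the only node of level $K$.*

*Proof.* At height $0$, the rows have second coordinates that are distinct multiples of four. This remains true when we include the long segments of the tails and regard Step 1 as extending the first row. The last three nodes of the second tail have no neighbors in $S$ outside that tail.

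At height $2$, the columns have distinct even first coordinates. Each remaining node at this height lies between the ends of the two columns that it joins, and no other node at this height shares its first coordinate.

At height $1$, each node has two even horizontal coordinates, so no two such nodes are adjacent. The nodes above and below it belong to its own vertical segment. This proves the first part of (i). The statement about $Z$, and (ii), can be read from the construction.

A path in Step 2 from port $i$ to $J_j$ has length
$$(4w+4j-4i)+(4w-4j+4i)+2=L-2,$$
whatever $i$ and $j$ are. Two further edges lead to the next port. This proves (iii). $\square$

For a vector $x$ indexed by nodes, let $\Sigma_v(x)$ be the sum of its entries at the predecessors of $v$. All our lower bounds rest on the next result.

**PROPOSITION 2.2.** *Let $m$ be large. Suppose that $x$ is positive on the nodes of levels $K,\dots,T$, and that*
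$$|\log x_v^p-\log\Sigma_v(x)|\le2^{-\Lambda^3}\tag{2.5}$$
*for all nodes $v$ of levels $K+1,\dots,T$. Then*
$$\operatorname{sign}(g_m)\,\log(x_{v_+}/x_{v_-})\ge2^{-2\Lambda^2}.$$

*Proof.* Define $\xi_o=x_o$, and $\xi_v=\Sigma_v(\xi)^s$ on the later levels. Put $\sigma=s^{L-3}$. A path from a port with value $\xi$ reaches the predecessor of a junction with value $\xi^\sigma$. Hence the value at the port of a gate is
$$\xi_{\rm out}=\Big(\sum\xi_{\rm in}^\sigma\Big)^{s^3},\qquad\text{that is,}\qquad\xi_{\rm out}^\sigma=\Big(\sum\xi_{\rm in}^\sigma\Big)^\Lambda,$$
where the sums run over the ports of its inputs. So the numbers $\xi^\sigma$ at the ports are the values of the network, up to a factor common to each layer. Since $\sigma\le\Lambda$, Proposition 2.1 gives
$$\operatorname{sign}(g_m)\log(\xi_{v_+}/\xi_{v_-})\ge\Lambda^{-1}2^{-\Lambda^2}\ge2\cdot2^{-2\Lambda^2}.$$

Let $E_\ell$ be the maximum of $|\log(x_v/\xi_v)|$ on level $K+\ell$. Then $E_0=0$, and (2.5) gives $E_\ell\le s(E_{\ell-1}+2^{-\Lambda^3})$. Thus $E_\ell\le\ell s^\ell2^{-\Lambda^3}$. By (2.2) and $DL=O(m^2)$,
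$$2E_{DL}\le2DL\,\Lambda^D\,2^{-\Lambda^3}\le2^{-2\Lambda^2}$$
for large $m$. The result follows. $\square$

## 3. Lower bounds

We begin with the problem of Example 1.

**THEOREM 3.1.** *Fix a real $p\in(0,1)$. Given $N$, a vector $q\in\{-1,0,1\}^{3N^2}$, and two nodes $P,Q$, it is PosSLP-hard to decide whether the solution of (1.1)–(1.2) satisfies $x_P^*>x_Q^*$. This holds even if $q$ has only three negative entries, $x^*+F(x^*)>0$, and $x_P^*,x_Q^*$ are distinct numbers in $[7^{-1/p},1/5]$.*

The proof needs two lemmas. Call $r,P,Q$ the *sources*, and set
$$q_v=\begin{cases}-1,&v\text{ is a source},\\0,&v\text{ is another node of }S,\\1,&v\notin S.\end{cases}\tag{3.1}$$
Let $u$ solve the complementarity problem obtained from (1.2) by keeping only the rows and columns indexed by $S$. Its matrix is positive definite, so $u$ is well defined. Put $C=7^{s/(s-1)}$, so that $C^{s-1}=7^s$.

**LEMMA 3.1.** *The vector $u$ is positive, and its entries at the sources lie in $[7^{-s},1/5]$. Moreover, the following hold.*

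(i) *If $v$ and $v'$ are adjacent in $S$, then $u_v/C\ge(u_{v'}/C)^s$.*

(ii) *Every $v\in S$ that is not a source has a neighbor $v'\in S$ with $u_{v'}\ge2u_v$ and $Cu_v\le(Cu_{v'})^s$.*

(iii) *The extension of $u$ by zero is $x^*$, and $x^*+F(x^*)>0$.*

*Proof.* If $u_v=0$ at a source, or at a node with a positive neighbor, then the $v$th component of the restricted function is negative. This is impossible, so $u>0$ because $S$ is connected. By complementarity and Lemma 2.1(i),
$$u_v^p+6u_v=\sum_{v'\sim v}u_{v'}-q_v,\qquad v\in S,\tag{3.2}$$
where the sum runs over the predecessors and successors of $v$.

If $v$ is not a source and $v'$ is its largest neighbor, then $u_v^p+6u_v\le3u_{v'}$. This gives $u_{v'}\ge2u_v$ and $u_v\le(7u_{v'})^s$, which is (ii). The maximum of $u$ is therefore attained at a source. Since sources have degree one, (3.2) shows that it is at most $1/5$. By (ii), the entries away from the sources are at most $1/10$.

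As $u_v\le1$, the left side of (3.2) is at most $7u_v^p$. This gives (i), and also $u_v\ge7^{-s}$ at the sources.

Finally, extend $u$ by zero. For $v\notin S$ we have $F_v(u)\ge1-3/5-3/10>0$, which proves (iii). $\square$

**LEMMA 3.2.** *For large $m$, the vector $u$ satisfies (2.5) on levels $K+1,\dots,T$.*

*Proof.* Starting from any node $v$ and applying Lemma 3.1(ii) repeatedly, we obtain a path on which $u$ at least doubles at each step. It must end at a source. Call it the ascending path of $v$.

Let $\ell_0=\lceil\log_2C\rceil$, and suppose that this path has $k\ge\ell_0$ edges. At the node $\ell_0$ steps before its end we have $Cu\le1/2$. Hence
$$Cu_v\le2^{-s^{k-\ell_0}}.\tag{3.3}$$
The node $o$ is at distance at least $K$ from every source, and $s^K=\Lambda^4$. Thus
$$Cu_o\le2^{-s^{-\ell_0}\Lambda^4}.\tag{3.4}$$

Now let $v$ have level $K+\ell\le T+1$, where $\ell\ge0$. Since $u_r/C\ge C^{-s}$, Lemma 3.1(i) gives $u_v\ge C^{-s^{T+2}}$. The sources $P$ and $Q$ have level $3T$, so their distance from $v$ is at least $2T-1$. For large $m$, (3.3) therefore shows that the ascending path of $v$ cannot end at either of them. It ends at $r$, and so it passes through $o$ after at least $\ell$ steps. Lemma 3.1(i) and (ii), with $Cu_o\le1$, now give
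$$(u_o/C)^{s^\ell}\le u_v\le(Cu_o)^{s^\ell}.\tag{3.5}$$

By (3.4), $(Cu_o)^s\le u_o/C$ for large $m$. Let $v$ have level between $K+1$ and $T$. Applying (3.5) to $v$ and to its successors shows that $u$ is at most $u_v$ at each successor. There are at most two successors, so (3.2) gives
$$u_v^p\le\Sigma_v(u)\le u_v^p+6u_v.$$
By (3.4) and (3.5), for large $m$,
$$0\le\log\Sigma_v(u)-\log u_v^p\le6u_v^{1-p}\le6\cdot2^{-(1-p)s^{-\ell_0}\Lambda^4}\le2^{-\Lambda^3}.\qquad\square$$

*Proof of Theorem 3.1.* Use Construction 2.1 and (3.1). By Lemma 3.2 and Proposition 2.2, $u_{v_+}-u_{v_-}$ has the sign of $g_m$.

For $0\le t\le2T$, let $d_t$ be the value of $u$ at the $t$th node of the first tail minus its value at the $t$th node of the second. Put $d_{2T+1}=0$. The two tails carry the same data $q$, so subtracting the equations (3.2) gives
$$(6+\theta_t)d_t=d_{t-1}+d_{t+1},\qquad1\le t\le2T.$$
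Here $\theta_t\ge0$ is a difference quotient of $x\mapsto x^p$, taken to be $0$ if $d_t=0$. The matrix of this system in $d_1,\dots,d_{2T}$ is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise positive.

Hence $d_{2T}=u_P-u_Q$ has the sign of $d_0$, which is that of $g_m$. The remaining assertions follow from Lemma 3.1. $\square$

A change of one coupling turns this comparison into a question about the active set.

**THEOREM 3.2.** *Fix a real $p\in(0,1)$. It is PosSLP-hard to decide whether a given component of $x^*$ is positive, even if $B=I$, $q\in\{-1,0,1\}^n$, and $M$ is obtained from $A_N$ by changing one symmetric pair of entries from $-1$ to $1$. Every such $M$ is a symmetric positive definite $H$-matrix with condition number less than $21$.*

*Proof.* We have $\tilde M=A_N$, so $M$ is an $H$-matrix. Also $z^TMz\ge|z|^TA_N|z|\ge(2-\sqrt2)\|z\|^2$ and $\|M\|\le12$. This proves the last assertion.

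Take the instance of Theorem 3.1 and call its solution $\bar x$. Change the entries in positions $(Z,Q)$ and $(Q,Z)$ to $1$, and change $q_Z$ to $0$. Since $\bar x_Z=0$, only component $Z$ of $F(\bar x)$ is affected. It becomes $\bar x_Q-\bar x_P$.

If $g_m<0$, this number is positive. Then $\bar x$ solves the new problem, and $x_Z^*=0$.

If $g_m>0$, suppose that $x_Z^*=0$. Then $x^*$ and $\bar x$ both solve the problem with row and column $Z$ deleted, so they coincide. This gives $F_Z(x^*)=\bar x_Q-\bar x_P<0$, a contradiction. Hence $x_Z^*>0$. $\square$

We turn to the full class of [16]. The experiments there stop when $\|\min(x,F(x))\|_\infty\le10^{-7}$. We call $x\ge0$ *acceptable* if it passes the much weaker test
$$\|\min(x,F(x))\|_\infty\le\tfrac14.$$
In particular, $x^*$ is acceptable.

**THEOREM 3.3.** *Fix a real $p\in(0,1)$. Let $B=I$ and $q\in\{0,-1,-2,-3\}^n$. Let $M$ be strictly lower triangular, and hence a $P_0$-matrix, with entries $0,\pm1$ and at most two nonzero entries in each row. It is PosSLP-hard to distinguish between the following cases:*

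(i) *every acceptable $x$ satisfies $1\le x_n\le3^{1/p}$;*

(ii) *every acceptable $x$ satisfies $x_n\le1/4$.*

*Proof.* Take one variable for each node of $S$ of level at most $T$, ordered by level, followed by $x_{n-1}$ and $x_n$. Define
$$\begin{aligned}F_r(x)&=x_r^p-3,&F_v(x)&=x_v^p-\Sigma_v(x)-1\quad(v\ne r),\\F_{n-1}(x)&=x_{n-1}^p+x_{v_+}-x_{v_-},\qquad&F_n(x)&=x_n^p+x_{n-1}-2.\end{aligned}$$
Let $x$ be acceptable. Then $F_i(x)\ge-1/4$ for all $i$, and $F_i(x)\le1/4$ whenever $x_i>1/4$.

The first property gives $x_r\ge2$ and $x_v^p\ge\Sigma_v(x)$. So $x_v\ge2^{s^\ell}$ on level $\ell$. The second property then gives $x_v^p\le\Sigma_v(x)+2$ for $v\ne r$. Above level $K$ we have $\Sigma_v(x)\ge2^{\Lambda^4}$, and (2.5) follows. By Proposition 2.2,
$$\operatorname{sign}(g_m)(x_{v_+}-x_{v_-})\ge\min(x_{v_+},x_{v_-})\,2^{-2\Lambda^2}\ge2^{\Lambda^4-2\Lambda^2}\ge3.$$

If $g_m>0$, then $F_{n-1}(x)\ge3$, so $x_{n-1}\le1/4$ and $x_n^p\ge3/2$. Thus $x_n>1$, which in turn forces $x_n^p\le9/4$. This is case (i).

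If $g_m<0$, then $x_{n-1}^p\ge11/4$. So $x_{n-1}\ge11/4$ and $F_n(x)\ge3/4$, which forces $x_n\le1/4$. This is case (ii). $\square$

*Remark 1.* (a) The acceptable vectors in Theorem 3.3 have doubly exponentially large entries, as in Khachiyan's example for semidefinite programming (see [14]). The theorem does not rest on the cost of printing them. It concerns a single bounded component and applies however a method represents the others.

(b) For $p=1$ the problems in all three theorems are solvable in polynomial time, by [4], by [10], and by forward substitution, respectively.

## 4. A matching upper bound

We now show that Theorems 3.1 and 3.2 are sharp for rational $p$. We also show that the obstruction of Theorem 3.3 is absent under the matrix assumptions of [1] and [5]. The tools are known: the ellipsoid method for monotone problems [9, 11], and Newton's method combined with a separation bound, as in [2, 6].

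**THEOREM 4.1.** *Fix a rational $p\in(0,1)$. Let $M,B,q$ be rational, with $M$ positive definite or an $H$-matrix with positive diagonals.*

(i) *Given a rational $\delta\in(0,1)$, a point within $\delta$ of $x^*$ can be computed in time polynomial in the input length and $\log(1/\delta)$.*

(ii) *Given $c\in\mathbb Z^n$ and $c_0\in\mathbb Z$, the sign of $c^Tx^*+c_0$ can be computed in polynomial time with an oracle for PosSLP.*

*Proof.* Call a quantity *moderate* if its modulus is at most $2$ raised to a fixed polynomial in the input length.

Suppose first that $M$ is an $H$-matrix with positive diagonals. Let $e$ be the vector of ones, and put $a=\tilde M^{-1}e>0$, $b=\tilde M^{-T}e>0$, and $\Omega=\operatorname{diag}(b_i/a_i)$. The symmetric matrix $\Omega\tilde M+\tilde M^T\Omega$ has nonpositive off-diagonal entries and maps $a$ to $\Omega e+e>0$. It is therefore positive definite. Since $z^T\Omega Mz\ge|z|^T\Omega\tilde M|z|$, so is $\Omega M$. Replacing $F$ by $\Omega F$ does not change $x^*$.

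Thus in both cases we may assume that $z^TMz\ge\mu\|z\|^2$, where $\mu\in(0,1]$ is a known rational number and $1/\mu$ is moderate.

(i) From $(x^*)^TF(x^*)=0$ we get $\|x^*\|\le\|q\|/\mu$. Choose a moderate integer $R\ge\|q\|/\mu+1$, and put
$$X=[0,R]^n,\qquad G(x)=\max_{x'\in X}F(x)^T(x-x').$$
We have $G(x^*)=0$, and $F$ is strongly monotone and $p$-Hölder continuous on $X$. Hence there is a moderate $H\ge1$ such that, for $x\in X$, $\|F(x)\|\le H$ and
$$\mu\|x-x^*\|^2\le F(x)^T(x-x^*)\le G(x)\le H\|x-x^*\|^p.\tag{4.1}$$
Put $\delta'=(\mu\delta^2/(2H))^s$ and $\tau=\mu\delta'^2/(2nH)$. The cube $U=x^*+[0,\tau]^n$ lies in $X$.

Run the central-cut ellipsoid method. If the current center $x$ is outside $X$, cut with a violated bound. Otherwise, an approximate evaluation of $G(x)$ certifies that $G(x)\le\mu\delta^2$ or that $G(x)\ge\mu\delta^2/2$.

In the first case, (4.1) gives $\|x-x^*\|\le\delta$, and we stop. In the second case it gives $\|x-x^*\|\ge\delta'$, and hence
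$$F(x)^T(x-x')\ge\mu\delta'^2/2\qquad\text{for all }x'\in U.$$
An approximation of $F(x)$ with polynomially many digits then gives a cut that retains $U$.

As long as such cuts are supplied, the method encloses $U$, in polynomial time, in an ellipsoid of volume less than $\tau^n$ [9, Theorem 3.2.1]. This is impossible, so it stops earlier.

(ii) Scale the rows so that $B=I$. The matrix $M$ is still a $P$-matrix. Write $p=\alpha/\beta$ with integers $0<\alpha<\beta$.

We first prove a separation bound. On the support $J$ of $x^*$ we have $x_J^*=-M_{JJ}^{-1}((x_J^*)^p+q_J)$. Let $\Delta$ be a moderate common denominator of the entries of $M_{JJ}^{-1}$ and $M_{JJ}^{-1}q_J$. The numbers $\omega_i=\Delta(x_i^*)^{1/\beta}$ satisfy equations
$$\omega_i^\beta=\sum_{j\in J}n_{ij}\omega_j^\alpha+n_i,\qquad i\in J,\tag{4.2}$$
with moderate integer coefficients. Since $\alpha<\beta$, the ring generated by the $\omega_i$ is spanned over $\mathbb Z$ by the monomials with all exponents below $\beta$. So the $\omega_i$ are algebraic integers in a field of degree at most $\beta^n$.

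Their images under any complex embedding also satisfy (4.2). Considering the image of largest modulus shows that they are all moderate. Thus $\Delta^\beta(c^Tx^*+c_0)$ is an algebraic integer with moderate conjugates. If it is nonzero, its norm has modulus at least one. Consequently
$$c^Tx^*+c_0=0\qquad\text{or}\qquad|c^Tx^*+c_0|\ge2^{-2^k},\tag{4.3}$$
where $k$ is a fixed polynomial in the input length.

Next we approximate $x^*$ to this accuracy. For $B=I$, the normal map used in [16] is
$$E(z)=Mz_+^s+z+q.$$
It vanishes at $z^*=-Mx^*-q$, and $x^*=(z_+^*)^s$. Its Jacobian $E'(z)=I+M\operatorname{diag}(sz_+^{s-1})$ has determinant at least $1$, by expansion in principal minors.

On the unit ball about $z^*$, Cramer's rule shows that $\|E'(z)^{-1}\|$ is moderate. On the same ball $E'$ is Hölder continuous with exponent $\nu=\min(1,s-1)$ and a moderate constant. Hence, for a moderate $H_1\ge1$,
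$$\|z-E'(z)^{-1}E(z)-z^*\|\le H_1\|z-z^*\|^{1+\nu}.\tag{4.4}$$

Put $\delta_0=(2H_1)^{-2/\nu}$ and $\delta_{j+1}=\delta_j^{1+\nu/2}$. Part (i) supplies $z^0$ with $\|z^0-z^*\|\le\delta_0$. If $t$ Newton steps are each computed with error at most $\delta_t/2$, then (4.4) gives $\|z^j-z^*\|\le\delta_j$ for $j\le t$. Polynomially many steps therefore determine $c^Tx^*+c_0$ to within one quarter of the bound in (4.3), and so determine its sign.

The only nonrational operations here are $\alpha$th roots, and errors in them are magnified only by a moderate factor in a Newton step. It thus suffices to compute $\zeta^{1/\alpha}$ to within $2^{-2^l}$, where $0\le\zeta\le2^{2^l}$ and $l$ is polynomially bounded.

Form the numbers $2^{\pm2^j}$, $j\le l$, by repeated squaring. If $\zeta\le2^{-\alpha2^l}$, return $0$. Otherwise start with $y=2^{2^l}$. For $j=l,\dots,0$, replace $y$ by $2^{-2^j}y$ whenever this preserves $y^\alpha\ge\zeta$. At the end $1\le y/\zeta^{1/\alpha}<2$, and $O(l)$ Newton steps for $y^\alpha=\zeta$ give the required accuracy.

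The whole procedure uses polynomially many exact arithmetic operations and comparisons. By the theorem of [2] stated in section 1, it can be carried out in polynomial time with an oracle for PosSLP. $\square$

Theorems 3.1, 3.2, and 4.1 together give the following classification.

**THEOREM 4.2.** *For every fixed rational $p\in(0,1)$, the decision problems of Theorems 3.1 and 3.2 are polynomial-time Turing equivalent to PosSLP. Each is solvable in polynomial time if and only if PosSLP is.*

## 5. Conclusions

Unless $\mathrm{PosSLP}\in\mathrm P$, the results of [16] have two limits that no choice of method can remove.

1. Global convergence for $P_0$-matrices cannot be improved to polynomial-time approximation, even for one bounded component and constant accuracy. For rational $p$, such approximation is possible under the earlier matrix assumptions of [1, 5].
2. Superlinear convergence cannot be improved to exact answers in polynomial time. Comparing two components is hard for the seven-point Laplacian on a plate three nodes thick, and identifying the active set is hard after one coupling changes sign. For rational $p$, PosSLP describes the complexity of both problems exactly.

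Two cases remain open. Our wires cross in the third dimension, so the proof does not cover the five-point Laplacian used in the experiments of [16]. We also do not know whether Theorem 3.2 holds for $A_N$ itself, without the change of sign.
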